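\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\emph{#1~~}}

\title{A sharp small-world threshold for stable configurations\\ on a torus with a diluted acceptance graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations suggest that peers who prefer nearby partners organize themselves into a small world. We test this in the standard geometric model: $n$ peers are placed uniformly on a torus of fixed dimension, each pair is acceptable with probability $p$, and each peer has a quota of $b=O(\log n)$ links. We assume that $p$ is at most a suitable negative power of $\log n$ and that $\log(1/p)=o(\log n/\log\log n)$.

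In this range the stable configuration has a sharp threshold at $b_*=\log n/(4-\log 5)$, whatever the dimension and the norm. For $b\ge(1+\eps)b_*$ its diameter is $O(\log n)$ with high probability. For $b\le(1-\eps)b_*$, and so for every fixed quota, typical distances are at least $n^{c/\log(1/p)}$, which exceeds every power of $\log n$. For $b\ge2$ the expected clustering coefficient is at least of order $p$. The proof also establishes, for these small values of $p$, the mean-field description of the model, previously derived under independence assumptions.

\medskip\noindent\textbf{Keywords:} P2P, acyclic preferences, stable $b$-matching, small world, mean field, phase transition
\end{abstract}

\section{Introduction}

\paragraph{Motivation} When every peer of a network keeps only its $b$ best partners, the overlay is shaped by preferences and not by a designer. For acyclic preferences there is a unique stable outcome~\cite{inoc}. Gai, Lebedev, Mathieu, de Montgolfier, Reynier and Viennot~\cite{gai} simulated it for several kinds of marks. Global marks gave a large diameter and random marks gave little clustering, but latencies gave both short paths and high clustering. This is surprising, since no peer wants a distant partner. Long links arise only between peers that have been left over. The question is whether such links keep distances logarithmic as the network grows, and how large the quota must be for this to happen.

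\paragraph{Previous work} Mathieu, Postelnicu and Reynier~\cite{mpr} modeled latencies by distances between random points of a torus, with an Erd\H{o}s--R\'enyi acceptance graph $G(n,p)$. Under independence assumptions intended for small $p$, they derived a power law for the length of links. From this and from simulations they concluded that the small-world effect should be shared by all distance-based preferences. A small world, in their sense, has degrees $O(1)$ or $O(\log n)$, mean distance $O(\log n)$, and much more clustering than a random graph of the same density. We use the term in this sense.

Rigorous work on the geometric model concerns $p=1$ and other questions: link lengths~\cite{hpps}, infinite components~\cite{dhh,dhp}, and the limit of high dimension~\cite{hmp}. We know of no earlier theorem on whether a distance-based stable configuration is a small world. With independent random marks, the stable configuration is the outcome of the random degree constrained process. R\'ath, Sz\H{o}ke and Warnke~\cite{rsw} described its local limit and branching operator. Our time change and our kernel~\eqref{eq:kernel} are those of that limit, and both are written out by Harangi and M\'arton~\cite{hm}. Finally, when edges of $\mathbb{Z}^d$ are present \emph{independently} with probability about $\beta|x-y|^{-2d}$, distances are polynomial~\cite{ds,baumler}, with an exponent of order $1/\log\beta$ for large $\beta$~\cite{baumler}.

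\paragraph{Contribution} We answer the question in the model of~\cite{mpr}, for $b=O(\log n)$ and for $p$ small but not too small: $p\le(\log n)^{-A}$ with $A$ large, and $\log(1/p)=o(\log n/\log\log n)$. In this range no fixed quota produces a small world. The effect appears abruptly at
\[
b_*=\frac{\log n}{4-\log 5}\approx 0.418\log n .
\]
For $p=(\log n)^{-A}$, typical distances are $n^{\Theta(1/\log\log n)}$ at $b=0.99\,b_*$, while the diameter is $O(\log n)$ at $b=1.01\,b_*$. The main obstacle is the dependence between links: a long link exists because of what happened at all smaller scales. We overcome it by proving that the mean-field equations of~\cite{mpr} hold at all scales at once. Constant $p$, including the complete acceptance graph, is not covered.

\paragraph{Roadmap} Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:mf} proves the mean-field description. Sections~\ref{sec:low} and~\ref{sec:up} prove the lower and upper bounds on distances, and the latter also treats clustering. Section~\ref{sec:disc} discusses what remains open.

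\section{Definitions and main theorem}\label{sec:model}

\subsection{The geometric preference system}

\paragraph{Peers and acceptance graph} Fix $d\ge1$ and a norm on $\mathbb{R}^d$. Let $|x-y|$ be the induced distance on $\TT=\mathbb{R}^d/\mathbb{Z}^d$, and let $B(r)$ be the ball of radius $r$ around $0$. The $n$ peers are independent uniform points of $\TT$. Independently, each pair is \emph{acceptable} with probability $p$. Every peer has quota $b$ and prefers closer peers.

\paragraph{Stable configuration} A set of acceptable pairs, called \emph{links}, is stable if it respects the quotas and no acceptable unlinked pair is wanted by both its members. A peer wants a pair if it has fewer than $b$ links or has a longer link. The unique stable configuration~\cite{inoc,gai} is built greedily. Examine all pairs by increasing distance, and link a pair if it is acceptable and both members have fewer than $b$ links. Ties have probability zero. \emph{Graph distance} refers to this configuration. Its \emph{clustering coefficient} is the proportion of paths of two links whose ends are linked (zero if there is no such path).

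\paragraph{Conventions} Logarithms are natural, $\ell=\log n$ and $\Lambda=\log(1/p)$. Throughout, $K$ is fixed and
\begin{equation}\label{eq:range}
1\le b\le K\ell,\qquad 1/n\le p\le \ell^{-A},
\end{equation}
where $A\ge50$ is a large enough constant depending only on $d$. Other constants, such as $c,C>0$, may depend on $d$, the norm, $K$ and $\eps$. An event holds \emph{whp} if its probability tends to $1$. It holds \emph{with overwhelming probability (wop)} if its probability is $1-n^{-\omega(1)}$, uniformly in the parameters involved. We intersect polynomially many such events without comment.

\begin{Thm}\label{thm:main}
Assume \eqref{eq:range} and $\Lambda=o(\ell/\log\ell)$. Let $b_*=\ell/(4-\log5)$ and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $b\le(1-\eps)b_*$, then whp two peers chosen uniformly at random are at graph distance at least $n^{c/\Lambda}$ (possibly infinite).
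\item[(b)] If $b\ge(1+\eps)b_*$, then whp the stable configuration is connected and has diameter $O(\log n)$.
\item[(c)] If $b\ge\eps\ell$, then whp it is connected and has diameter at most $n^{C/\Lambda}$.
\item[(d)] If $b\ge2$, its expected clustering coefficient is at least $cp$.
\end{enumerate}
\end{Thm}

Part (c) shows that the exponent in (a) has the right order when $b\ge\eps\ell$. The bound in (d) is $n^{-o(1)}$, against $O(b/n)$ for an Erd\H{o}s--R\'enyi graph of the same density.

\subsection{Marks and trials}

\paragraph{Marks} Any increasing function of the distance gives the same preferences, and we choose a convenient one. Put
\[
f_j(s)=\Pr(\mathrm{Poisson}(s)<j),\qquad f=f_b,\qquad \kappa=\frac{f_{b-1}}{f},\qquad V(s)=\int_0^s\frac{du}{f(u)} .
\]
Then $-f'/f=1-\kappa$. Define the mark $m(x,y)$ by $V(m(x,y))=np\vol B(|x-y|)$. Marks range over $[0,T]$, where $V(T)=np$, and $r(s)$ denotes the distance that has mark $s$. We view the mark of a pair as the \emph{time} at which it is examined. For every $z\in\TT$ and every function $g\ge0$,
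\begin{equation}\label{eq:cov}
np\int_\TT g(m(z,w))\,dw=\int_0^T g(s)\,\frac{ds}{f(s)} .
\end{equation}

\begin{Lem}\label{lem:calc}
\begin{enumerate}
\item[(i)] $\kappa$ is nonincreasing, $\kappa(s)\le b/s$, and $\kappa(\alpha b)\to1/\alpha$ as $b\to\infty$ for fixed $\alpha>1$. Also $|f_j'|\le f_j$ and $|f_j''|\le f_j$.
\item[(ii)] $1/f\le1+V$ and $1-e^{-s}\le V(s)f(s)\le s$.
\item[(iii)] $T=O(\ell)$, $-\log f(T)=\log(np)+O(\log\ell)$, and $-\log f(5b)=(4-\log5)b+O(\log 2b)$.
\item[(iv)] Fix $\theta>0$. On $[b+\theta\ell,T]$ we have $Vf=O(1)$, and $\log r(s)-cs$ is increasing for some $c=c(\theta)>0$.
\item[(v)] If $1\le j\le b$ and $pN=O(\ell)$, then $\Pr(\mathrm{Bin}(N,p)<j)=(1+O(p\ell^2))f_j(pN)$.
\end{enumerate}
\end{Lem}

\begin{proof}
The claims on $\kappa$ follow from $1/(1-\kappa(s))=\sum_{i=0}^{b-1}(b-1)\cdots(b-i)/s^i$, and those on $f_j$ from $f_j'=f_{j-1}-f_j$. For (ii), use $(1/f)'\le V'$ and $V(s)f(s)=\int_0^s f(s)/f(u)\,du$. Part (iii) follows from (ii), from $1-\kappa\ge1/2$ beyond $2b$, and from Stirling's formula.

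In (iv), $1-\kappa$ is bounded below beyond $b+\theta\ell/2$, so the same integral gives $Vf=O(1)$, that is, $(\log V)'\ge c$. This passes to $\log r$, because $\vol B(r)$ has order $r^d$ and is Lipschitz with derivative $O(r^{d-1})$.

For (v), if $pN\le1$, the two laws are within $p$ in total variation and $f_j(pN)\ge1/e$. Otherwise the ratio of their masses at $i<j$ is $1+O(i^2/N+pi+p^2N)$.
\end{proof}

\paragraph{Trials} Let $R(y)$ be the mark of the $b$-th link of $y$, or $\infty$ if there is none. The peer $y$ is \emph{free at time $s$} if $R(y)\ge s$. A pair $\{x,y\}$ is a \emph{trial of $x$} if $y$ is free when the pair is examined, whether or not $x$ is. The trial \emph{succeeds} if the pair is acceptable. Thus the links of $x$ are its first $b$ successful trials.

Let $\mF_a$ record all positions, and the acceptability of the pairs with mark at most $a$. Whether a pair is a trial is known before its acceptability is revealed. So, given $\mF_a$, the outcomes of the later trials of $x$ are independent Bernoulli$(p)$ variables. We extend each such sequence by private independent coins. The next lemma is a sequential form of Finner's inequality~\cite{finner}.

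\begin{Lem}\label{lem:two}
Condition on $\mF_a$. For each peer $x$, let $I_x\in\{0,1\}$ be a function of finitely many of the later trial outcomes of $x$, and let $\mu=\sum_x\EE I_x$. Then wop $|\sum_xI_x-\mu|\le\ell\sqrt\mu+\ell^2$.
\end{Lem}

\begin{proof}
Reveal the coins one at a time, and let $M_x$ be the conditional expectation of $e^{2tI_x}$. Each coin changes at most two of these martingales. By Cauchy--Schwarz, $\prod_xM_x^{1/2}$ is a supermartingale. Hence $\EE e^{t\sum I_x}\le\prod_x(\EE e^{2tI_x})^{1/2}$ for all real $t$, and the Chernoff bounds hold with their exponents halved.
\end{proof}

\paragraph{The kernel} Both sides of the threshold are governed by
\begin{equation}\label{eq:kernel}
\Gamma(s,t)=\frac{f_{b-1}(s\vee t)}{\sqrt{f(s)f(t)}}=\kappa(s\vee t)\exp\Big(-\frac12\int_{s\wedge t}^{s\vee t}(1-\kappa)\Big).
\end{equation}
It will count the ways in which a link of mark $s$ is followed by a link of mark $t$. The right side increases with $\kappa$. For constant $\kappa$, its integral over $t\in\mathbb{R}$ is $4\kappa/(1-\kappa)$, which equals $1$ at $\kappa=1/5$. This value is reached near time $5b$, and by Lemma~\ref{lem:calc}(iii), $b_*$ is the quota for which $T\approx5b$.

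\section{The mean field holds at every scale}\label{sec:mf}

For $z\in\TT$ and $s\le T$, define
\[
H(z,s)=p\cdot\#\{y:\ m(z,y)\le s\wedge R(y)\},\qquad \Delta(s)=\sup_{z\in\TT,\ u\le s}|H(z,u)-u| .
\]
A peer $x$ has exactly $H(x,s)/p-1$ trials up to time $s$.

\begin{Thm}\label{thm:mf}
Under \eqref{eq:range}, the event $\mG=\{\Delta(T)\le p^{1/4}\}$ holds wop. Consequently, for $1\le j\le b$ and $s\le T$, a given peer has fewer than $j$ links at time $s$ with probability $(1+O(p^{1/4}))f_j(s)\pm n^{-\omega(1)}$.
\end{Thm}

The functions $\alpha\mapsto f_j(V^{-1}(np\alpha))$ solve the fluid equations (22) of~\cite{mpr}. The proof has three steps. We show that one peer has little influence on the others, deduce an approximate closed equation for $H$, and prove that this equation is stable.

We use one regularity event: wop every shell $\{w:|m(z,w)-s|\le2n^{-3}\}$ contains at most $\ell$ peers. Indeed $npf(T)\ge1/2$, so a shell has volume $O(n^{-3})$ by \eqref{eq:cov}. Since $m$ is $O(n)$-Lipschitz, a union bound over a polynomial family of slightly wider shells suffices. On this event,
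\begin{equation}\label{eq:cont}
\Delta(0)\le p,\qquad \Delta(s')\le\Delta(s)+2p\ell\quad\text{for } s\le s'\le s+n^{-3}.
\end{equation}

\begin{Lem}\label{lem:infl}
Fix a peer $y$, and mark with a tilde the quantities of the system without $y$ (with the same marks). There is an event $E_y$, determined by that system and holding wop, with the following property. Whatever the position and the acceptable pairs of $y$, and for all $s\le T$:
\begin{enumerate}
\item[(i)] If $\tilde\Delta(s)\le1/20$, then $R(x)\wedge s\ne\tilde R(x)\wedge s$ for only $O(\ell^4)$ peers $x$. In particular $|H-\tilde H|\le p\ell^5$ on $\TT\times[0,s]$.
\item[(ii)] If $\Delta(s)\le1/40$, then $\tilde\Delta(s)\le1/20$.
\end{enumerate}
\end{Lem}

\begin{proof}
Cut $[0,T]$ into $O(\ell)$ windows of length at most $1/10$. For each window and each peer $x$, run an infection in the system without $y$, starting from $\{x\}$. A pair $\{u,v\}$ examined at a time $t$ of the window is an \emph{attempt} if $u$ is infected, $v$ is free and not infected, and $\tilde\Delta(t)\le1/20$. If the pair is acceptable, $v$ becomes infected. Attempts are trials of $u$, so each infected peer makes at most $1/(5p)$ of them. Thus $k$ infections require $k$ successes among the first $k/(5p)$ attempts, which has probability at most $(e/5)^k$. Let $E_y$ be the event that every infected set has at most $\ell^2$ members and that \eqref{eq:cont} holds for $\tilde\Delta$.

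Run the two systems together and follow $\sum_{x\ne y}|\deg x-\widetilde{\deg}\,x|$. Each link of $y$ raises this sum by at most one. If another pair $\{u,v\}$ is linked in only one system, then one member, say $u$, has reached its quota only in the other system. The term of $u$ drops by one and that of $v$ rises by at most one. So the sum never exceeds $b$. Moreover, if the degrees of $v$ agreed before this step, then $v$ was free in both systems.

Within a window, call \emph{seeds} the partners of $y$ and the peers whose degrees differ at the start of the window. There are at most $2b$ seeds. As long as $\tilde\Delta\le1/20$, every peer whose degrees differ is infected from a seed. This proves (i).

For (ii), let $u\le s$ with $\tilde\Delta(u)\le1/20$. By (i), $\tilde\Delta(u)\le1/40+p\ell^5$. By \eqref{eq:cont}, the bound $1/20$ then persists for a further time $n^{-3}$, and we conclude by induction.
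\end{proof}

The next proof follows Chatterjee's use of Stein's method for mean-field equations~\cite{chatterjee}. We add a cutoff, since Lemma~\ref{lem:infl} applies only while $\Delta$ is small.

\begin{Lem}\label{lem:eq}
Wop, for all $z\in\TT$ and all $s\le T$ with $\Delta(s)\le1/100$,
\[
\Big|H(z,s)-np\int_{m(z,w)\le s}f\big(H(w,m(z,w))\big)\,dw\Big|\le2p^{1/3}.
\]
\end{Lem}

\begin{proof}
Fix $z$ and $s$, and let $\sigma(w)=(m(z,w)\pm n^{-3})_+$. With a separate choice of sign, set
\[
X_y=\one\{\sigma(y)\le s\wedge R(y)\},\quad I=np\int_{\sigma\le s}f\big(H(w,\sigma(w))\big)\,dw,\quad Z=\pm\Big(p\sum_yX_y-I\Big).
\]
If $\Delta(s)\le1$, then $I=O(\ell)$ by \eqref{eq:cov}. Let $\mu_y$ be the expectation of $X_y$ given the system without $y$. A superscript $y$ means that the position and the acceptable pairs of $y$ have been resampled.

On $E_y\cap\{\Delta(s)\le1/40\}$, Lemma~\ref{lem:infl} has two consequences. First, resampling $y$ changes $Z$ and $\Delta(s)$ by at most $p\ell^7$. Second, if $y$ is placed at $w$ with $\sigma(w)\le s$, its number of trials before time $\sigma(w)$ is $\tilde H(w,\sigma(w))/p+O(\ell^5)$, whatever their outcomes. By Lemma~\ref{lem:calc}(v), it follows that $np\mu_y=I+O(p\ell^6)$.

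Define
\[
\Psi=\max\big(\Delta(s)-\tfrac1{100},\ p^{1/3}-Z\big),\qquad \Omega_k=\{\Psi\le k\sqrt p\},\qquad \alpha_k=\EE[Z\one_{\Omega_k}].
\]
For $k\le\ell^2+2$, we have $Z\ge p^{1/3}/2$ and $\Delta(s)\le1/40$ on $\Omega_k$. Fix $k\le\ell^2$. Let $\varphi$ be $1$ on $\Omega_k$, $0$ outside $\Omega_{k+1}$, and affine in $\Psi$ in between. On $E_y$ we have $|\varphi-\varphi^y|\le\sqrt p\,\ell^7\one_{\Omega_{k+2}}$. Also $\EE[(X_y-\mu_y)\varphi]=\EE[X_y(\varphi-\varphi^y)]$. Up to additive errors $n^{-\omega(1)}$, which come from the events $E_y$,
\[
\alpha_k\le\EE[Z\varphi]\le2p\Big|\sum_y\EE[(X_y-\mu_y)\varphi]\Big|\le2\sqrt p\,\ell^7\,\EE[(Z+I)\one_{\Omega_{k+2}}]\le O(p^{1/6}\ell^8)\,\alpha_{k+2}\le\tfrac12\alpha_{k+2}.
\]
Since $\alpha_k\le n$, iteration gives $\alpha_0=n^{-\omega(1)}$. So wop $\Delta(s)\le1/100$ implies $Z<p^{1/3}$.

Apply this to all signs, to all $z$ in a net of mesh $n^{-5}$, and to all multiples $s$ of $n^{-3}$. For any $z$, the function $m(z,\cdot)$ lies between the two functions $\sigma$ of the nearest net point. So $H(z,s)$ lies between the two corresponding sums. By the bound on shells, the two integrals differ from that of the statement by $O(p\ell^2)$. Rounding $s$ down costs $O(p\ell)$.
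\end{proof}

A Gronwall argument would amplify the error of Lemma~\ref{lem:eq} by $1/f(T)$, which is about $np$. The next lemma replaces this factor by a power of $\ell$. Let $\nu$ be the measure on $\TT$ with density $np\,|f'(m(0,w))|$, and let $\nu_{u,s}$ be its restriction to $\{u<m(0,w)\le s\}$. Exponentials and products of measures are taken for convolution, and $\|\cdot\|$ is the total variation norm.

\begin{Lem}\label{lem:prop}
For $0\le u\le s\le T$, $\|\exp(-\nu_{u,s})\|\le\ell^{O(1)}$, with an exponent depending only on $d$.
\end{Lem}

\begin{proof}
Let $\rho_i=\ell^{-i}r(T)$. For the $O(\ell)$ indices $i\ge0$ with $np\vol B(\rho_i)>1$, let $\nu_i$ be the restriction of $\nu_{u,s}$ to $B(\rho_i)\setminus B(\rho_{i+1})$. The remaining central part has mass at most $1$ and costs a factor $e$.

If the $i$-th annulus lies between marks $t<t'$, then $\|\nu_i\|\le\log(f(t)/f(t'))$. So $e^{\|\nu_i\|}\le\ell^{O(1)}$ by Lemma~\ref{lem:calc}(ii). The density of $\nu_i$ is at most $npf(t)\le\ell^{O(1)}\rho_i^{-d}$. Since $|f'|$ is unimodal, the level sets of this density are annuli inside $B(\rho_i)$. Translating such a set by $z$ changes it by a volume $O(|z|\rho_i^{d-1})$.

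Write $\exp(-\nu_i)=\delta_0+\eta_i$. The measure $\eta_i$ is the convolution of $\nu_i$ with a measure of norm at most $e^{\|\nu_i\|}$. So there is $M=\ell^q$, with $q=q(d)$ an integer, that exceeds the number of annuli and satisfies
\[
\|\eta_i\|\le M,\qquad \int|w|\,d|\eta_i|\le M\rho_i,\qquad \|\eta_i*\delta_z-\eta_i\|\le M|z|/\rho_i .
\]

Split the indices into residue classes modulo $6q$. Renumber one class by increasing radius, so that $\rho_k\ge M^6\rho_{k-1}$. Put $U_0=\delta_0$, $U_k=(\delta_0+\eta_k)*U_{k-1}$ and $\xi_k=\int|w|\,d|U_k|$. We show by induction that
\[
\|U_k\|\le1+k(M+1)\le2M^2,\qquad \xi_k\le3M^3\rho_k .
\]
The signed mass $U_{k-1}(\TT)$ lies in $(0,1]$, because the $\nu_i$ are positive. Comparing $\eta_k*U_{k-1}$ with $U_{k-1}(\TT)\eta_k$ gives
\[
\|\eta_k*U_{k-1}\|\le M+M\xi_{k-1}/\rho_k\le M+1 .
\]
Also $\xi_k\le(1+M)\xi_{k-1}+2M^3\rho_k\le3M^3\rho_k$. This completes the induction. Multiplying over the classes gives the bound $e(2M^2)^{6q}$.
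\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Put $h_s(z)=H(z,s)-s$ and $m(w)=m(0,w)$, and suppose that $\Delta(s)\le1/100$. Expand $f$ to first order in Lemma~\ref{lem:eq}. The term of order zero is $s$, by \eqref{eq:cov}. Hence
\[
h_s(z)=e_s(z)-\int_{m(w)\le s}h_{m(w)}(z-w)\,\nu(dw),\qquad |e_s|\le2p^{1/3}+T\Delta(s)^2 .
\]
Substitute this identity into itself repeatedly. The integral over $k$ points with ordered marks in $(u,s]$ is $\nu_{u,s}^{*k}/k!$, so
\[
h_s(z)=e_s(z)-\int_{m(w)\le s}\big(\exp(-\nu_{m(w),s})*e_{m(w)}\big)(z-w)\,\nu(dw).
\]
Since $\|\nu\|\le T$, Lemma~\ref{lem:prop} gives $\Delta(s)\le\ell^{O(1)}(p^{1/3}+\Delta(s)^2)$. For $A$ large, $\Delta(s)\le2p^{1/4}$ therefore implies $\Delta(s)\le p^{1/4}$. With \eqref{eq:cont}, this yields $\mG$.

On $\mG$, every peer has $(s\pm2p^{1/4})/p$ trials before time $s$. The second claim then follows from Lemma~\ref{lem:calc}(v).
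\end{proof}

We record a consequence. Fix $a\le T$, $j\le b$, and a region $Q\subset\TT$, which may depend on the position of one given peer. The number of peers in $Q$ is concentrated, so the last paragraph and Lemma~\ref{lem:two} show that wop
\begin{equation}\label{eq:equi}
\#\{y\in Q:\ y\text{ has fewer than $j$ links at time }a\}=(1+o(1))\,n\vol(Q)f_j(a)+O(\ell^3).
\end{equation}

\section{Long distances below the threshold}\label{sec:low}

This section proves Theorem~\ref{thm:main}(a). From now on $\Lambda=o(\ell/\log\ell)$. The idea is that long links can rarely be chained. At every scale, a path must often interrupt them and travel on shorter links.

By Lemma~\ref{lem:calc}(iii) and $|f'|\le f$, the assumption $b\le(1-\eps)b_*$ gives $T\ge5b+\eps\ell/2$. Let $T_0=T-\eps\ell/4$. On $[T_0,T]$, Lemma~\ref{lem:calc}(iv) applies and $\kappa\le\kappa_0:=1/(5+\eps/4)$. As $\kappa_0<1/5$, we can fix $\gamma>0$ with
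\[
\beta:=\frac{1-\kappa_0}2-\gamma>0,\qquad \lambda:=\frac{2\kappa_0e^{2\gamma}}{\beta}<1 .
\]

Fix $a\in[T_0,T]$. A path $\pi$ of $j\ge1$ links with successive marks $s_1,\dots,s_j>a$ has
\[
\cost(\pi)=j+(s_1-a)+\sum_{i<j}|s_{i+1}-s_i|+(s_j-a).
\]
An \emph{itinerary from $x$} consists of $k\ge1$ vertex-disjoint paths $\pi_1,\dots,\pi_k$ of this kind, with at most $2\ell^2$ links in all, and of positive integers $g_1,\dots,g_k$. The path $\pi_i$ must start within torus distance $g_ir(a)$ of the end of $\pi_{i-1}$, or of $x$ if $i=1$. The peer $x$ may occur only as the start of $\pi_1$. The \emph{score} of the itinerary is $\sum_i(\gamma\cost(\pi_i)-2\Lambda g_i)$.

\begin{Lem}\label{lem:score}
For each peer $x$ and each $a\in[T_0,T]$, we have $\EE\big[\one_\mG\sum e^{\mathrm{score}}\big]=O(p)$, where the sum is over all itineraries from $x$.
\end{Lem}

\begin{proof}
Fix the positions and a candidate family of paths, which involves at most $4\ell^2$ peers. For each of these peers, consider only its trials with peers outside the family. These sequences use disjoint sets of coins. So they are independent of each other and of the coins inside the family.

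Suppose that $\mG$ holds and that all the paths consist of links. A peer with $i\in\{1,2\}$ path links, the latest of mark $s$, has at most $b-i$ successes among its first $(s-o(1))/p$ outside trials. This has probability $(1+o(1))f_{b-i+1}(s)$. Each path pair is acceptable with probability $p$.

Given the start of a path of $j$ links, sum over its other peers and integrate over their positions with \eqref{eq:cov}. We bound the factors $1+o(1)$ by $e^{\gamma j}$. The resulting density of $(s_1,\dots,s_j)$ is at most
\[
e^{\gamma j}\,\frac{f(s_1)f(s_j)\prod_{i<j}f_{b-1}(s_i\vee s_{i+1})}{\prod_{i\le j}f(s_i)}=e^{\gamma j}\sqrt{f(s_1)f(s_j)}\,\prod_{i<j}\Gamma(s_i,s_{i+1}).
\]
After multiplication by $e^{\gamma\cost}$, this is at most
\[
e^{2\gamma}f(a)\,e^{-\beta(s_1-a)}\prod_{i<j}\kappa_0e^{2\gamma}e^{-\beta|s_{i+1}-s_i|}.
\]
Its integral is $O(f(a)\lambda^{j-1})$, and the sum over $j$ is $O(f(a))$.

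Given $g_i=g$, the choice of the starting peer contributes at most $1+O(g^d)V(a)/p$. Since $V(a)f(a)=O(1)$, each pair $(g_i,\pi_i)$ contributes a factor at most
\[
\sum_{g\ge1}p^{2g}\big(1+O(g^d)V(a)/p\big)\,O(f(a))=O(p).
\]
It remains to sum over $k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $x,y$ be the two chosen peers. Call $a$ \emph{good} if every itinerary from $x$ has score at most $0$ and every itinerary from any peer has score at most $\ell$. By Lemma~\ref{lem:score} and Markov's inequality, each $a$ is bad with probability $O(p)$. So whp the bad values in $[T_0,T]$ have measure at most $1$. Also whp $|x-y|\ge1/\ell$.

Take any simple path from $x$ to $y$. An \emph{$a$-run} is a maximal subpath of links with marks above $a$. Let $N(a)$ be the number of $a$-runs. Let $L(a)$ be the total torus length of the other links, divided by $r(a)$. Give the $i$-th run the integer $g_i=1+\lfloor t_i/r(a)\rfloor$, where $t_i$ is the length of the stretch of other links just before it. Then $\sum_ig_i\le N(a)+L(a)$.

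Let $a$ be good. Every run has fewer than $\ell^2$ links, since otherwise a part of it would have score above $\ell$. Working backwards, group consecutive runs into blocks of between $\ell^2$ and $2\ell^2$ links, leaving at most one smaller initial block. That block is an itinerary from $x$, so its score is at most $0$. Every other block is an itinerary from the end of the preceding run, or from $x$. Its score is at most $\ell$, which is less than $\gamma/2$ times its total cost. Adding over the blocks gives
\begin{equation}\label{eq:runs}
\sum_{a\text{-runs }\pi}\cost(\pi)\le\frac{4\Lambda}{\gamma}\big(N(a)+L(a)\big).
\end{equation}

Define $J(a)=\sum_\pi\cost(\pi)+L(a)$. Counting level crossings of the sequence of marks gives
\[
J(a)=2\int_a^TN(u)\,du+\sum_e\min\big(1,|e|/r(a)\big),
\]
where $e$ runs over the links of the path and $|e|$ is the length of $e$. So $J$ is nonincreasing. By Lemma~\ref{lem:calc}(iv) and \eqref{eq:runs}, for almost every good $a$,
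\[
-J'(a)=2N(a)+L(a)(\log r)'(a)\ge cJ(a)/\Lambda .
\]
Hence $J(T_0)\ge J(T)e^{c'\ell/\Lambda}$. Now $J(T)\ge|x-y|/r(T)$, and $J(T_0)$ is at most $2T+1$ times the number of links. The path therefore has at least $\ell^{-3}n^{c'/\Lambda}$ links. This is at least $n^{c'/(2\Lambda)}$, because $\Lambda=o(\ell/\log\ell)$.
\end{proof}

\section{Short distances and clustering}\label{sec:up}

We turn to parts (b) and (c). Decreasing $\eps$ if needed, we assume $b\ge\eps\ell$ in both. Since $f(b)\ge1/3$ and $|f'|\le f$, Lemma~\ref{lem:calc}(iii) gives
\begin{equation}\label{eq:Tbig}
T\ge b+(1-o(1))\ell .
\end{equation}
We first attach to each peer a team of free peers close to it in the graph. We then show that a team can be renewed while $\kappa>1/5$, and that two large teams get linked.

Call a peer \emph{rich} if it has at least $k=\lceil\sqrt\ell\,\rceil$ links at time $b/8$, and \emph{poor} otherwise.

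\begin{Lem}\label{lem:rich}
\begin{enumerate}
\item[(i)] For $a\in[b/4,T]$, wop the ball of radius $r(a)$ around a given point or peer contains at least $1/(2p)$ rich peers that are free at time $a$.
\item[(ii)] Whp every peer is rich or is linked to a rich peer.
\item[(iii)] Whp every rich peer is joined to at least $\ell^{4/3}$ peers that are free at time $b/4$, by paths of two links with marks at most $b/4$.
\end{enumerate}
\end{Lem}

\begin{proof}
For $s\in[b/8,T]$, consider the event that a given peer has fewer than $k$ successes in its first $(b/8-1)/p$ trials, and fewer than $b$ in its first $(s-1)/p$. On $\mG$, this event holds if the peer is poor and free at time $s$. We claim that its probability is at most $n^{-c}f(s)$. For $s\le b$ this is a Chernoff bound, since $f(s)\ge1/3$. For $s>b$, the ratio $f_{\lceil b/2\rceil}(s)/f(s)$ is decreasing in $s$, and so is at most $n^{-c}$. This handles the case of fewer than $b/2$ successes in all. Given a larger total, the number of early successes is hypergeometric with mean at least $c\ell$. It is then below $k$ with probability at most $n^{-c}$, which proves the claim.

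As $p=n^{-o(1)}$, Lemma~\ref{lem:two} shows that wop only $O(\ell^2)$ free peers of the ball in (i) are poor. With \eqref{eq:equi} and Lemma~\ref{lem:calc}(ii), this proves (i).

Wop $\sum_yf(m(x,y))=O(\ell/p)$ for every $x$, by \eqref{eq:cov}. So in the same way, wop every $x$ has only $O(\ell^2)$ trials with poor peers after time $b/8$. With probability $1-O(n^{-2})$, at most $\ell/\log\ell$ of them succeed. A poor peer with no rich partner thus has $o(\ell)$ links. It never reaches its quota, so it has $o(\ell)$ successes in its first $(T-1)/p$ trials. This has probability $e^{-T+o(\ell)}$, which is $o(1/n)$ by \eqref{eq:Tbig}. This proves (ii).

For (iii), condition on the positions. Wop each peer sees $(1+o(1))b/(8p)$ peers at marks in $(0,b/8]$, and as many in $(b/8,b/4]$. In the graph of acceptable pairs with marks at most $b/4$, call a peer \emph{heavy} if its degree is at least $b$. Peers that are not heavy are free at time $b/4$, and edges of this graph between them are links.

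For a large constant $M$, whp no peer has $M$ heavy peers within two steps in this graph. Indeed they would lie in a tree with at most $2M$ edges. The expected number of such trees is $n\ell^{O(M)}$. Each of the $M$ peers needs $b-2M$ neighbors outside the tree, and these events are independent, each of probability at most $n^{-c}$.

Now take $k$ partners that a rich peer has at time $b/8$. For each in turn, reveal its pairs with marks in $(b/8,b/4]$, until $\lfloor b/16\rfloor$ acceptable peers not met before are found. Each search succeeds with conditional probability at least $1-n^{-c}$, so wop at least $k/2$ do. Discarding heavy peers leaves at least $(k/2-M)\lfloor b/16\rfloor-M\ge\ell^{4/3}$ peers.
\end{proof}

\begin{Lem}\label{lem:team}
Fix $\eta\in(0,1]$ and let $T_1=\min(T,(5-\eta)b)$. There are constants $W$ and $j$ with the following property. Let $a+W\le T_1$. Let $S$ be an $\mF_a$-measurable set of peers free at time $a$, with $\ell^{4/3}\le|S|\le\lceil p^{-2/3}\rceil$. Then wop at least $2|S|$ peers free at time $a+W$ are joined to $S$ by paths of $j$ links with marks in $(a,a+W]$.
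\end{Lem}

\begin{proof}
By Lemma~\ref{lem:calc}(i), $\kappa\ge\kappa_1$ on $[0,T_1]$ for a constant $\kappa_1\in(1/5,1)$. There $\Gamma(s,t)\ge\Gamma_1(s,t):=\kappa_1e^{-(1-\kappa_1)|s-t|/2}$. Choose $W$ so that $\lambda_1:=W^{-1}\iint_{[0,W]^2}\Gamma_1>1$.

\paragraph{A tree model} Consider a tree in which the marks of the edges from each vertex to its children form a Poisson process on $(a,a+W]$ with intensity $f(a)/f(s)\le e^W$. The root has any initial degree below $b$. The other vertices have independent initial degrees, Poisson$(a)$ conditioned to be below $b$. Paths with decreasing marks are almost surely finite, so the greedy rule is well defined.

Let $q(s)$ be the probability that a non-root vertex is free at time $s$ in its own subtree. The trials of a vertex with its children form a Poisson process with intensity $q(s)f(a)/f(s)$. Let $\tau(s)-a$ be the integral of this intensity over $(a,s]$. Then $q(s)=f(\tau(s))/f(a)$, so $\tau'(s)=f(\tau(s))/f(s)$ and $\tau(a)=a$. Hence $\tau(s)=s$, and these trials have rate one.

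Let $Y$ count the vertices at depth $j$ that are joined to the root by links and are free at time $a+W$. A path with marks $s_1,\dots,s_j$ is counted if three conditions hold. The root has no trial off the path. For $i<j$, the initial degree of the $i$-th vertex plus its number of off-path trials before $s_i\vee s_{i+1}$ is at most $b-2$. The same holds for the last vertex up to time $a+W$. By the Mecke formula,
\[
\EE Y\ge e^{-W}\int_{(a,a+W]^j}\frac{f_{b-1}(a+W)}{\sqrt{f(s_1)f(s_j)}}\prod_{i<j}\Gamma(s_i,s_{i+1})\,ds\ge\kappa_1e^{-2W}\langle1,\Gamma_1^{j-1}1\rangle_{L^2[0,W]} .
\]
For odd $j$, the spectral theorem and Jensen's inequality bound the inner product below by $W\lambda_1^{j-1}$. Fix $j$ so that $\EE Y\ge7$.

\paragraph{Truncation} Call the ball of depth $h>j+1$ \emph{sealed} if it has at most $N$ vertices and no path down from depth $j$ to depth $h$ has decreasing marks. The expected number of such paths is at most $(We^W)^h/(h-j)!$, and $\EE Y^2$ is bounded in terms of $W$ and $j$. So we can fix $h$, and then $N$, with $\EE[Y\one_{\rm sealed}]\ge6$.

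The fate of an edge depends only on the edges reached from it through adjacent edges with decreasing marks, and on the initial degrees of their ends. A sealed ball therefore determines $Y$, whatever is attached to it at depth $h$. Only its shape, the order of its marks, and the remaining quotas capped at $N$ matter.

\paragraph{Back to the peers} Condition on $\mF_a$. Consider the graph of acceptable pairs with marks in $(a,a+W]$ between peers free at time $a$. Its edges are independent. Partition the window into a large fixed number of equal cells. By \eqref{eq:cov} and \eqref{eq:equi}, wop, for every peer $x$, every cell $Q$ and every $i\le b$,
\[
p\cdot\#\{y:\ m(x,y)\in Q,\ y\text{ has fewer than $i$ links at time }a\}=f_i(a)\int_Q\frac{ds}{f(s)}+o(1).
\]
Explore the balls of depth $h$ around the members of $S$, one after another, skipping members already met. Abandon an exploration as soon as it exceeds $N$ vertices, or finds a new edge to a peer already met or to a member of $S$. Each exploration meets at most one other member, so there are at least $|S|/2$ explorations.

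Only $O(p^{-2/3})$ peers are ever met. So an exploration is abandoned for the second reason with conditional probability $O(p^{1/3})$, and excluding those peers does not alter the last display. By Poisson approximation, the shape, the capped quotas and the cells of the marks of each exploration can be coupled with those of the tree model, with error $o(1)$. If the cells are small, two marks rarely share a cell, and otherwise the cells determine their order.

Credit each exploration with $Y$ if it produces a sealed ball, and with $0$ otherwise. The credits lie in $[0,N]$, have conditional mean at least $5$, and count distinct peers. By Azuma's inequality, they sum to at least $2|S|$ with probability at least $1-e^{-c|S|}$.
\end{proof}

\begin{Lem}\label{lem:join}
Let $S,S'$ be disjoint $\mF_a$-measurable sets of $\lceil p^{-2/3}\rceil$ peers free at time $a$. Suppose that all marks between $S$ and $S'$ lie in $(a,a']$, where $a'=\min(a+\Lambda/20,T)$. Then wop some link joins $S$ to $S'$.
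\end{Lem}

\begin{proof}
A peer has no success in its next $(\Lambda/20+1)/p$ trials with probability at least $cp^{1/20}$. By Lemma~\ref{lem:two} and Theorem~\ref{thm:mf}, wop at least $p^{-3/5}$ members of each set are free at time $a'$.

Consider the modified system in which all pairs between $S$ and $S'$ are unacceptable. Let $S_0$ and $S_0'$ be the members that are free at time $a'$ in this system. Given $\mF_a$, these sets are independent of the true coins between $S$ and $S'$. If no true link joins $S$ to $S'$, then the two systems evolve identically, and no pair in $S_0\times S_0'$ is acceptable. When both sets have at least $p^{-3/5}$ members, the last event has probability at most $\exp(-p^{-1/5})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
In case (b), Lemma~\ref{lem:calc}(iii) gives $5b-T\ge\eps\ell/2$, so we can fix $\eta$ with $T_1=T$. In case (c), take $\eta=1$. In both cases $T_1\ge b+\eps\ell$, by \eqref{eq:Tbig}.

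Let $a_0$ be the last time of the form $b/4+iW$ that is at most $T_1-\Lambda/40$. For each rich peer $x$, start from Lemma~\ref{lem:rich}(iii) and apply Lemma~\ref{lem:team} to the successive windows up to $a_0$. Keep at most $\lceil p^{-2/3}\rceil$ peers at each step. There are $\Theta(\ell)$ windows and $\Lambda=o(\ell)$, so this size is reached. The final team is within graph distance $O(\ell)$ of $x$. It is also within torus distance $O(r(a_0))$. Indeed, by Lemma~\ref{lem:calc}(iv), the radii grow geometrically after time $b+\eps\ell/2$, and all earlier radii are at most $n^{-c}r(a_0)$.

Now let $a\in[a_0,T-\Lambda/40]$. Suppose that every rich peer has an $\mF_a$-measurable team of $\lceil p^{-2/3}\rceil$ peers free at time $a$, within torus distance $O(r(a))$ and graph distance $D$. Let $a'=\min(a+\Lambda/20,T)$ and $\rho=r(a')$. Then $\rho/r(a)\to\infty$. By Lemma~\ref{lem:join}, wop any two rich peers whose torus distance lies in $[\rho/9,4\rho/5]$ are within graph distance $2D+1$.

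If two rich peers $x,y$ satisfy $|x-y|\le\rho$, some rich peer is at such a distance from both. To find it, apply Lemma~\ref{lem:rich}(i), on a fine net, near the midpoint of $x$ and $y$ if $|x-y|\ge\rho/4$, and near a point at distance $\rho/2$ from $x$ otherwise. Therefore
\begin{equation}\label{eq:step}
\text{any two rich peers with mark at most $a'$ are within graph distance }4D+2 .
\end{equation}

In case (b), take $a=a_0$. Then $a'=T$, so all rich peers are within graph distance $O(\ell)$ of each other.

In case (c), set $a_{i+1}=\min(a_i+\Lambda/20,\,T-\Lambda/40)$. At time $a_{i+1}$, choose the team of $x$ among the rich free peers within torus distance $r(a_{i+1})$, using Lemma~\ref{lem:rich}(i). Their graph distance to $x$ is bounded by \eqref{eq:step} applied at $a_i$. After $O(\ell/\Lambda)$ steps we reach $a'=T$, with the bound $O(\ell)\,5^{O(\ell/\Lambda)}\le n^{C/\Lambda}$.

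In both cases, Lemma~\ref{lem:rich}(ii) extends the bound to all peers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Here we only assume $b\ge2$. Choose $\rho$ with $np\vol B(\rho)=b/8$. The expected number of triples that are pairwise acceptable and pairwise within distance $\rho$ is at least $cn^3p^3(\vol B(\rho))^2=c'npb^2$. Given such a triple, each member has on average at most $b/8$ other acceptable peers within distance $\rho$. By Markov's inequality, with probability at least $1/4$ none of the three has more than $b-2$. The triple is then a triangle of links. Since there are at most $nb^2/2$ paths of two links, the claim follows.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

\paragraph{Simulations} The threshold grows slowly. For the $2000$ to $2500$ peers used in~\cite{gai,mpr}, $b_*$ is about $3.2$, and it reaches $10$ only near $n=2\cdot10^{10}$. Those experiments lie outside our asymptotic range, so the comparison is only suggestive. It does indicate why a fixed quota can look sufficient in every simulation.

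\paragraph{Dense acceptance graphs} We use the smallness of $p$ to make the number of free peers in a ball concentrate at every scale. As a result, our clustering bound is at best a negative power of $\log n$, whereas~\cite{gai} asks for a constant. The case of constant $p$ is open, and so is that of measured latencies. We expect a fixed quota to be insufficient for constant $p$ too, but the threshold may move.

\paragraph{Remaining ranges of the quota} Theorem~\ref{thm:main} does not describe the transition inside the window $b=(1+o(1))b_*$. For $b=o(\log n)$ it gives only a lower bound on distances. It would be natural to look for a matching upper bound for every fixed $b\ge3$.

\section{Conclusion}

On a torus with a suitably diluted acceptance graph, the small-world effect of distance-based preferences is real, but it requires a logarithmic quota. A power law for link lengths is not enough. Long links must also be chained to one another, and this is possible up to the scale of the whole network once the quota passes $\log n/(4-\log5)$.

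\end{document}
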